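\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\barpi}{\overline{\pi}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\row}[1]{\|#1\|_{\mathrm{row}}}
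\newcommand{\none}[1]{\|#1\|_{\nu,1}}
\newcommand{\ntwo}[1]{\|#1\|_{\nu,2}}

\title{\textbf{Actor-critic follows the entropy regularization path}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Ji, and Telgarsky analyzed linear actor-critic on a single trajectory, with no regularizer, projection, or added exploration. Assuming an irreducible optimal policy, they showed that the iterates stay in a KL ball and that $\tO(\epsilon^{-16})$ samples yield an $\epsilon$-optimal policy. For the same algorithm, we identify the entire policy path: with high probability, iterate $i$ is close to the solution of the entropy-regularized MDP at temperature $1/(i\theta)$, where $\theta$ is the actor step size. On a fixed MDP, the last iterate is $\epsilon$-optimal after $\tO(1/\epsilon)$ samples, and is $\epsilon$-close to the optimal policy of maximum discounted entropy after $\tO(\epsilon^{-3})$ samples. We also remove the assumption on the optimal policy: the sample complexity is polynomial in $1/\epsilon$ on every communicating linear MDP, with an explicit exponent. For step sizes at most one, lower bounds show that the rate $1/\epsilon$ is tight for this algorithm, and that the general exponent is tight up to an absolute factor.
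\end{abstract}

\section{Overview}

An on-policy learner collects its data with the policy it is trying to improve. As that policy concentrates on good actions, the other actions, and the states they lead to, disappear from the data. The usual remedies are forced exploration, an entropy bonus, or a separate behavior policy.

\citet{hjt} showed that a plain actor-critic method can do without these remedies when some optimal policy visits every state. Their argument rests on a \emph{weak} implicit bias: the iterates stay within a fixed KL distance of a high entropy optimal policy. This does not say which optimal policy is selected, and it gives the slow rate $\epsilon^{-16}$. Later work reached $\tO(\epsilon^{-2})$ by changing the algorithm \citep{lilan,julan,hamza}. The selected policy has been identified for the exact continuous-time flow, where there are no samples \citep{muller}.

\paragraph{Contribution.}
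We prove a \emph{strong} implicit bias for the unmodified sampled algorithm: its iterates track the entropy regularization path, uniformly in time and at every state (Theorem~\ref{thm:main}). The MDP need only be communicating. Under the irreducibility assumption of \citet{hjt}, the exponent in the sample complexity drops from $16$ to $1$. There are three components.

\begin{enumerate}
\item \textbf{Actor analysis via the regularization path.}
Each iterate is the exact solution of a regularized MDP with perturbed action weights. The perturbation stays small even if the critic's error at an action is inversely proportional to the probability of that action.

\item \textbf{Critic analysis via entrywise TD bounds.}
Unprojected TD has an error of this form. The analysis allows a step size that is only logarithmically small, however rarely some actions are taken.

\item \textbf{Lower bounds.}
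Two small MDPs show that the resulting value guarantees are essentially the best possible for this algorithm with step sizes at most one (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Setting and main results}

\begin{assumption}\label{ass:mdp}
The MDP has a finite state space $\cS$, $k\ge2$ actions, rewards in $[0,1]$, and discount factor $\gamma\in(0,1)$. It is \emph{communicating}: each state can be reached from each other state with positive probability under some sequence of actions.
\end{assumption}

Write $z=(s,a)$ for a state-action pair and $\Delta(z):=V^*(s)-Q^*(z)$ for its \emph{gap}. Let $\dmin$ be the smallest positive gap, or $1$ if there is none. A \emph{route} is a sequence $(s_0,a_0,s_1,\dots,s_l)$ whose transitions all have positive probability. Define
\[
\Gamma:=\max_{s\ne s'}\ \min_{\text{routes from $s$ to $s'$}}\ \sum_{j<l}\Delta(s_j,a_j),
\]
with $\Gamma:=0$ if $|\cS|=1$. Assumption~\ref{ass:mdp} says that $\Gamma<\infty$. The assumption of \citet{hjt}, that some optimal policy is irreducible, says that $\Gamma=0$.

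Let $\Ent_\pi(s):=\E_\pi[\sum_{j\ge0}\gamma^j\ln(1/\pi(z_j))\mid s_0=s]$ be the discounted entropy of a policy $\pi$. The following known fact defines the \emph{regularization path} $(\rho_\lambda)_{0\le\lambda\le\infty}$.

\begin{lemma}[part of Lemma~\ref{lem:weights}]\label{lem:path}
For each $\lambda\in[0,\infty)$, exactly one policy $\rho_\lambda$ maximizes $\lambda V_\pi(s)+\Ent_\pi(s)$ at every state $s$. Among optimal policies, exactly one policy $\rho_\infty$ maximizes $\Ent_\pi(s)$ at every state $s$.
\end{lemma}

\begin{assumption}\label{ass:linear}
Each pair has a feature vector $x_z\in\R^m$ with $\|x_z\|\le1$. For each policy $\pi$ there is a vector $u_\pi$ with $Q_\pi(z)=x_z^\top u_\pi$ for all $z$.
\end{assumption}

This holds in every linear MDP \citep{jin}, including every tabular MDP. \citet{hjt} take $x_{sa}=\mathrm{vec}(sa^\top)$, and use their linear MDP assumption only to obtain this property. Their printed version of that assumption constrains just the mean of the next state, which is too weak for the purpose (Example~\ref{ex:mean}), so we state the property directly. With their features, Algorithm~\ref{alg} is their method.

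\begin{algorithm}[t]
\caption{The actor-critic method of \citet{hjt}, with general features.}\label{alg}
\begin{algorithmic}
\STATE \textbf{Parameters:} $t$ actor steps of size $\theta$, each using $N$ critic steps of size $\eta$.
\STATE Set $W_0:=0$, and write $\pi_i(s,a)\propto\exp(x_{sa}^\top W_i)$. The first pair $z_{0,0}$ is arbitrary.
\FOR{$i=0,\dots,t-1$}
\STATE \textbf{Critic:} follow $\pi_i$ from $z_{i,0}$ to obtain $r_{i,0},z_{i,1},\dots,r_{i,N-1},z_{i,N}$. From $u_{i,0}:=0$, compute
\[
u_{i,j+1}:=u_{i,j}+\eta\bigl(r_{i,j}+\gamma x_{z_{i,j+1}}^\top u_{i,j}-x_{z_{i,j}}^\top u_{i,j}\bigr)x_{z_{i,j}}.
\]
Set $\hat u_i:=\frac1N\sum_{j<N}u_{i,j}$, $\hQ_i(z):=x_z^\top\hat u_i$, and $z_{i+1,0}:=z_{i,N}$.
\STATE \textbf{Actor:} set $W_{i+1}:=W_i+\theta\hat u_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the main theorem, $\row{f}:=\max_s\sum_a|f(s,a)|$, the policy $\barpi$ is uniform on the optimal actions of each state, and $K_s$ is the KL divergence averaged over the discounted visitation distribution from $s$ (Section~\ref{sec:notation}).

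\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:mdp} and~\ref{ass:linear}. There is a constant $C\ge1$, depending only on $|\cS|$, $k$, $\gamma$, the features, and the smallest positive transition probability, with the following property. Given the parameters of Algorithm~\ref{alg} and $\delta\in(0,1)$, set
\[
T:=t\theta,\qquad L:=\ln\frac{3tN}{\delta},\qquad
\zeta:=\theta+(1+T)e^{3\Gamma T}\Bigl(\eta L+\frac1{N\eta}\Bigr).
\]
If $\zeta\le1/C$, then with probability at least $1-\delta$, for all $i\le t$ and all states $s$,
\begin{gather}
\row{\pi_i-\rho_{i\theta}}\le C\zeta,
\qquad
\row{\pi_i-\rho_\infty}\le C\bigl(\zeta+e^{-i\theta\dmin}\bigr),\label{eq:track}\\
V^*(s)-V_i(s)\le C\Bigl(\max_z\Delta(z)e^{-i\theta\Delta(z)}+\frac{e^{2\Gamma T}}{N\eta}\Bigr),\label{eq:value}\\
\Bigl|K_s(\barpi,\pi_i)+\theta(1-\gamma)\sum_{j<i}\bigl(V^*(s)-V_j(s)\bigr)-K_s(\barpi,\pi_0)\Bigr|\le C\zeta.\label{eq:kl}
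\end{gather}
\end{theorem}

The trajectory has length $n:=tN$. Call $\pi$ \emph{$\epsilon$-optimal} if $\|V^*-V_\pi\|_\infty\le\epsilon$. The notation $\tO$ hides logarithmic factors, including powers of $\ln(1/\delta)$.

\begin{corollary}\label{cor:rates}
Suppose Assumptions~\ref{ass:mdp} and~\ref{ass:linear}, and let $\epsilon,\delta\in(0,1)$. With suitable parameters, the last iterate meets each goal below with probability at least $1-\delta$, using the stated number of samples.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|cc}
Goal & $\Gamma=0$ & any $\Gamma$\\ \hline
$\pi_t$ is $\epsilon$-optimal & $\tO\bigl(\epsilon^{-1}\max\{\epsilon,\dmin\}^{-2}\bigr)$ & $\tO\bigl(\epsilon^{-1-6\Gamma/\dmin}\bigr)$\\
$\row{\pi_t-\rho_\infty}\le\epsilon$ & $\tO\bigl(\epsilon^{-3}\dmin^{-3}\bigr)$ & $\tO\bigl(\epsilon^{-3-6\Gamma/\dmin}\bigr)$
\end{tabular}
\end{center}
For $\Gamma=0$ the hidden constants depend only on $C$ and $\gamma$. In the last column they also depend on $\Gamma$ and $\dmin$.
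\end{corollary}

\begin{theorem}\label{thm:lower}
There are linear MDPs with two states, two actions, and features $\mathrm{vec}(sa^\top)$ for which the following hold, for all $t,N\ge1$ and all $\theta,\eta\in(0,1]$. Here $c>0$ is an absolute constant.
\begin{enumerate}
\item In one such MDP, $\Gamma=0$, and $\min_{i\le t}\|V^*-V_i\|_\infty\ge c/n$ with probability at least $1/2$.
\item For each $g\ge4$ there is a tabular one with $\Gamma/\dmin=g$, in which $\min_{i\le t}\|V^*-V_i\|_\infty\ge (c/g)\,n^{-1/(g-3)}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

\begin{remark}[Discussion of the main results]\leavevmode
\begin{enumerate}
\item \textbf{The earlier theorem.}
For $\Gamma=0$, \citet{hjt} bound the sum of the first two terms in \eqref{eq:kl} by $\ln k+(1-\gamma)^{-2}$, with failure probability $t^{-1/8}$. Their parameters satisfy $\theta=O(t^{-13/16})$, $\eta=\Theta(1/(t\ln t))$, and $N\eta=\Theta(t)$. Hence $\zeta=O(t^{-13/16})$ for any inverse polynomial $\delta$. Since $K_s(\barpi,\pi_0)\le\ln k$, for large $t$ their bound improves to $\ln k+O(t^{-13/16})$, and \eqref{eq:track} holds for the same run.

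\item \textbf{Implicit bias.}
The selected policy is $\rho_\infty$. It can differ from $\barpi$, the center of the earlier KL ball, because it favors actions leading to states with many optimal actions (Example~\ref{ex:limit}).

\item \textbf{Rate.}
On a fixed MDP with $\Gamma=0$, the rate is $\tO(1/\epsilon)$, against $\tO(\epsilon^{-2})$ in \citet{lilan} and \citet{julan}. The gain is instance dependent. Uniformly over gaps we obtain $\tO(\epsilon^{-3})$, which improves on $\epsilon^{-16}$ for this algorithm but does not match their modified methods. The lower bounds concern Algorithm~\ref{alg} only.

\item \textbf{Irreducibility.}
When $\Gamma>0$, some states can be reached only through actions that the algorithm is learning to avoid. The algorithm still learns near-optimal behavior at those states, and in the worst case the exponent is of order $1+\Gamma/\dmin$. Communication cannot be dropped: in a tabular MDP, a trajectory reveals nothing about rewards at unreachable states. Aperiodicity is never used.

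\item \textbf{Tuning.}
If $\Gamma=0$, the parameters need not depend on the MDP. With $\ell:=\ln(3/(\epsilon\delta))$, take $\theta=1/\ell$, $t=\lceil\ell^3\rceil$, $\eta=\ell^{-4}$, and $N=\lceil\ell^7/\epsilon\rceil$. Then $\zeta=O(1/\ell)$, and \eqref{eq:value} makes $\pi_t$ $\epsilon$-optimal for all sufficiently small $\epsilon$.
\end{enumerate}
\end{remark}

After related work and notation, Section~\ref{sec:actor} treats the actor and Section~\ref{sec:sampling} treats the critic. The proof of Theorem~\ref{thm:main} is sketched at the end of Section~\ref{sec:sampling}. Section~\ref{sec:open} lists open problems, and all proofs are given in the appendices.

\subsection{Further related work}

\paragraph{Actor-critic on a single trajectory.}
\citet{khodadadian} obtain $\tO(\epsilon^{-6})$ in ergodic tabular MDPs with explicit exploration. \citet{lilan} obtain $\tO(\epsilon^{-2})$ in the tabular case without explicit exploration, using new Monte Carlo critics. They also suggest that the rate of \citet{hjt} might be improved to $\tO(\epsilon^{-6})$. \citet{julan} reach $\tO(\epsilon^{-2})$ for the last iterate, assuming an exploring optimal policy. They use a data-driven stopping rule in the tabular case and a new sampling distribution in the linear case. \citet{hamza} reach $\tO(\epsilon^{-2})$ in all communicating tabular MDPs, with data from a fixed behavior policy. These results bound values and do not identify the selected policy.

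\paragraph{Exact policy gradient and its implicit bias.}
The closest antecedent of \eqref{eq:track} is due to \citet{muller}. They prove that the exact natural policy gradient flow equals the regularization path and converges to $\rho_\infty$ exponentially, at a rate set by the gaps. The identification of the path and its limit is theirs. What we add is that the path survives discrete steps and an on-policy TD critic whose error on rare actions need not vanish. For exact discrete updates, \citet{agarwal} give a sublinear rate, \citet{khodadadian2} a gap-dependent linear rate, and \citet{liwei} convergence of the policies for general mirror maps. \citet{homotopic} obtain convergence to $\barpi$ with an explicit vanishing regularizer.

\paragraph{Temporal-difference learning.}
\citet{bhandari} analyze projected TD on Markovian data. Analyses without projection include \citet{srikant} and \citet{samsonov}, whose bounds involve the smallest eigenvalue of the TD system. That eigenvalue can vanish as the actor converges. Eigenvalue-free bounds in a stationary mean-square norm appear in \citet{hjt}, \citet{telgarsky}, and \citet{leeorabona}. The last of these uses the Poisson equation, a classical device \citep{benveniste} that we also use. Our entrywise bound relies in addition on the uniform boundedness of weighted projections, due to Dikin, \citet{stewart}, and \citet{todd}.

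\paragraph{Implicit regularization in supervised learning.}
For linear classification, \citet{regpath} show that gradient descent and the regularization path have the same limiting direction. Theorem~\ref{thm:main} is an analogue in which the iterates also determine the data distribution.

\subsection{Notation}\label{sec:notation}

Let $H:=1/(1-\gamma)$. Write $r(z)$ for the mean reward, $P(s'|z)$ for the transition kernel, and $p_{\min}$ for its smallest positive entry. Policies are stationary, and $P_\pi$ is the chain on states induced by $\pi$. The value functions $V_\pi$ and $Q_\pi$ take values in $[0,H]$, their optimal versions are $V^*$ and $Q^*$, and $V_i:=V_{\pi_i}$, $Q_i:=Q_{\pi_i}$. For a function $R$ on states and a function $f$ on pairs, put
\[
(PR)(z):=\sum_{s'}P(s'|z)R(s'),\qquad
(\partial R)(s,a):=R(s)-\gamma(PR)(s,a),
\]
and $\bS_\pi^sf:=\E_\pi[\sum_{j\ge0}\gamma^jf(z_j)\mid s_0=s]$. Then $K_s(\pi,\pi'):=(1-\gamma)\bS^s_\pi\ln(\pi/\pi')$. Telescoping, together with $\Delta=\partial V^*-r$, gives
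\begin{equation}\label{eq:identities}
\bS_\pi^s\partial R=R(s),\qquad
\bS_\pi^s\Delta=V^*(s)-V_\pi(s),\qquad
Q_\pi-V_\pi=\partial(V^*-V_\pi)-\Delta.
\end{equation}

An unmarked norm is Euclidean or spectral. Let $X$ be the matrix with rows $x_z^\top$. All iterates lie in the span of the features, so we may assume that $X$ is injective. Set $B:=\max\{\|u\|:\|Xu\|_\infty\le H\}$. Then $B\ge1$ and $\|u_\pi\|\le B$ for all $\pi$.

\section{Regularization path tools}\label{sec:actor}

Let $R_i:=\theta\sum_{l<i}(V^*-V_l)$ be the accumulated suboptimality. Summing the last identity in \eqref{eq:identities} along the actor updates gives
\begin{equation}\label{eq:rep}
\pi_i=w_i\exp(\partial R_i-D_i),\qquad
w_i:=\frac1k\exp\Bigl(-i\theta\Delta+\theta\sum_{l<i}(\hQ_l-Q_l)\Bigr),
\end{equation}
where $D_i$ is a function of the state that collects the normalizers. The regularization path has the same form, with weights $e^{-\lambda\Delta}/k$ and no $D$ term. It therefore suffices to compare the weights and to bound $D_i$.

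\begin{lemma}\label{lem:actor}
For each $M\ge0$ there is $C_1=C_1(k,\gamma,M)\ge1$ with the following property. Let $\pi_0$ be uniform and $\pi_{l+1}\propto\pi_l\exp(\theta\hQ_l)$. Suppose that, for some $\alpha,\beta\ge0$,
\begin{equation}\label{eq:good}
|\hQ_l(z)-Q_l(z)|\le\min\Bigl\{M,\ \alpha+\frac{\beta}{\pi_l(z)}\Bigr\}\qquad\text{for all $z$}
\end{equation}
holds for every $l<i$. If $T\ge i\theta$ and $\sigma:=\theta+T(\alpha+\beta)\le1/C_1$, then
\begin{enumerate}
\item[(a)] $\row{\pi_i-\rho_{i\theta}}\le C_1\sigma$;
\item[(b)] $\|V^*-V_i\|_\infty\le C_1\bigl(\max_z\Delta(z)e^{-i\theta\Delta(z)}+\beta\bigr)$;
\item[(c)] $\pi_i(z)\ge e^{-T\Delta(z)}/C_1-C_1T\beta$ for all $z$;
\item[(d)] $|K_s(\barpi,\pi_i)+(1-\gamma)R_i(s)-K_s(\barpi,\pi_0)|\le C_1\sigma$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{remark}[Regarding Lemma~\ref{lem:actor}]\leavevmode
\begin{enumerate}
\item \textbf{Rare actions.} The logit of a rare action can drift far from its ideal value. However, an error of $\beta/\pi_l(z)$ changes its weight by only $O(\theta\beta)$, so the proof compares weights additively.
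\item \textbf{Two errors.} The value bound (b) contains $\beta$ but not $\alpha$. A bias that is small compared with $1/T$ does not limit the final accuracy, which is why the rate $1/\epsilon$ is attainable.
\end{enumerate}
\end{remark}

\section{Sampling tools}\label{sec:sampling}

To establish \eqref{eq:good}, we first control hitting times and then analyze TD. Let $\hit_\pi(s,s')$ be the expected time for $P_\pi$ to reach $s'$ from $s$, with $\hit_\pi(s,s)=0$. Let $\tau(\pi):=1+\max_{s,s'}\hit_\pi(s,s')$.

\begin{lemma}\label{lem:hit}
Let $c\in(0,1]$ and $T\ge0$. If $\pi(z)\ge ce^{-T\Delta(z)}$ whenever $\Delta(z)\le\Gamma$, then $\tau(\pi)\le2|\cS|(cp_{\min})^{-|\cS|}e^{\Gamma T}$.
\end{lemma}

\begin{lemma}\label{lem:td}
Suppose Assumptions~\ref{ass:mdp} and~\ref{ass:linear}. There is $C_2=C_2(X,\gamma)\ge1$ with the following property. Run one critic phase of Algorithm~\ref{alg}, from any pair, under a policy $\pi$ with positive entries. Let $\delta'\in(0,1)$, $\tau\ge\tau(\pi)$, and $L\ge\ln(3N/\delta')$, and suppose $C_2\tau^2\eta L\le1$. Then with probability at least $1-\delta'$, for all $z$,
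\[
|\hQ(z)-Q_\pi(z)|\le\min\Bigl\{2B,\ C_2\tau^2\Bigl(\eta L+\frac1{N\eta\,\pi(z)}\Bigr)\Bigr\}.
\]
\end{lemma}

The main difficulty is to keep the unprojected iterates bounded. Expanding the squared distance to $u_\pi$ accumulates $N\eta^2$ in noise, which forces $\eta\lesssim N^{-1/2}$. We instead follow the effect of each noise term under the mean dynamics. In the stationary $L^1$ norm, this effect decays after $l$ steps like $1/(\eta l)$, whatever the action probabilities are. Summing over $l$ costs only a logarithm.

The proof of Theorem~\ref{thm:main} alternates between actor and critic, as in \citet{hjt}. If all earlier estimates satisfy \eqref{eq:good}, then Lemma~\ref{lem:actor}(c) bounds the current action probabilities from below. Lemma~\ref{lem:hit} turns this into a bound on hitting times, and Lemma~\ref{lem:td} gives \eqref{eq:good} for the current estimate.

\section{Discussion and open problems}\label{sec:open}

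The results identify the policy that Algorithm~\ref{alg} selects and, for $\Gamma=0$ and step sizes at most one, the exponent of its sample complexity. Several questions remain.

\paragraph{The remaining rates.}
We have no lower bound matching the $\epsilon^{-3}$ rate for approaching $\rho_\infty$, or the $\epsilon^{-3}$ rate that is uniform over gaps. Would keeping the critic between iterations reduce both to $\epsilon^{-2}$?

\paragraph{Constants and infinite state spaces.}
Our bound on $C$ is exponential in $|\cS|/(1-\gamma)$, and it uses a condition number of the finite feature set. Is there a version of \eqref{eq:track}, perhaps averaged over states, for infinite state spaces?

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2021)]{agarwal} A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.
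\bibitem[Benveniste et al.(1990)]{benveniste} A. Benveniste, M. M\'etivier, and P. Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem[Bhandari et al.(2018)]{bhandari} J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450.
\bibitem[Freedman(1975)]{freedman} D. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem[Geist et al.(2019)]{geist} M. Geist, B. Scherrer, and O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem[Hamza and Chen(2026)]{hamza} I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639.
\bibitem[Hu et al.(2022)]{hjt} Y. Hu, Z. Ji, and M. Telgarsky. Actor-critic is implicitly biased towards high entropy optimal policies. \emph{ICLR}, 2022.
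\bibitem[Ji et al.(2020)]{regpath} Z. Ji, M. Dud\'ik, R. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. \emph{COLT}, 2020.
\bibitem[Jin et al.(2020)]{jin} C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.
\bibitem[Ju and Lan(2025)]{julan} C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244.
\bibitem[Khodadadian et al.(2021a)]{khodadadian} S. Khodadadian, T. Doan, J. Romberg, and S. T. Maguluri. Finite sample analysis of two-time-scale natural actor-critic algorithm. arXiv:2101.10506.
\bibitem[Khodadadian et al.(2021b)]{khodadadian2} S. Khodadadian, P. Jhunjhunwala, S. Varma, and S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. \emph{CDC}, 2021.
\bibitem[Lee and Orabona(2026)]{leeorabona} W.-C. Lee and F. Orabona. A single stepsize suffices for unprojected linear TD(0): simultaneous robust and fast rates via Polyak--Ruppert averaging. arXiv:2606.24981.
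\bibitem[Li and Lan(2023)]{lilan} Y. Li and G. Lan. Policy mirror descent inherently explores action space. arXiv:2303.04386.
\bibitem[Li and Wei(2026)]{liwei} W. Li and K. Wei. On the policy convergence of policy mirror descent methods. arXiv:2607.11626.
\bibitem[Li et al.(2022)]{homotopic} Y. Li, G. Lan, and T. Zhao. Homotopic policy mirror descent: policy convergence, implicit regularization, and improved sample complexity. arXiv preprint, 2022.
\bibitem[M\"uller and Cayci(2024)]{muller} J. M\"uller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
\bibitem[Samsonov et al.(2023)]{samsonov} S. Samsonov, D. Tiapkin, A. Naumov, and E. Moulines. Improved high-probability bounds for the temporal difference learning algorithm via exponential stability. arXiv:2310.14286.
\bibitem[Srikant and Ying(2019)]{srikant} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.
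\bibitem[Stewart(1989)]{stewart} G. W. Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra and its Applications}, 1989.
\bibitem[Telgarsky(2022)]{telgarsky} M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. \emph{COLT}, 2022.
\bibitem[Todd(1990)]{todd} M. Todd. A Dantzig--Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. \emph{Operations Research}, 1990.
\end{thebibliography}

\appendix

\section{Background proofs: the regularization path}

Call a nonnegative function $w$ on pairs \emph{balanced} if $\frac1{2k}\le\sum_aw(s,a)\le2$ for every $s$. Define
\[
\Lambda:=(2k)^H,\qquad \omega_\lambda:=\frac1ke^{-\lambda\Delta},\qquad \omega_\infty:=\frac1k\mathbf 1[\Delta=0].
\]
Every state has an action of gap zero, so each $\omega_\lambda$ has row sums in $[1/k,1]$. The next lemma uses the standard soft Bellman operator \citep{geist}.

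\begin{lemma}\label{lem:weights}
For each balanced $w$ there is a unique $R[w]\in\R^\cS$ such that $\pi[w]:=w\exp(\partial R[w])$ is a policy. For balanced $w$ and $w'$,
\[
\|R[w]\|_\infty\le\ln\Lambda,\qquad \row{\pi[w]-\pi[w']}\le5H\Lambda^4\row{w-w'}.
\]
Moreover, Lemma~\ref{lem:path} holds with $\rho_\lambda=\pi[\omega_\lambda]$ for $0\le\lambda\le\infty$.
\end{lemma}

\begin{proof}
The function $we^{\partial R}$ is a policy exactly when $R$ is a fixed point of
\[
(\cT_wR)(s):=-\ln\sum_aw(s,a)e^{-\gamma(PR)(s,a)}.
\]
This map is monotone, and $\cT_w(R+c)=\cT_wR+\gamma c$ for constants $c$. It is therefore a $\gamma$-contraction in the sup norm. Its unique fixed point has norm at most $H\|\cT_w0\|_\infty\le H\ln(2k)=\ln\Lambda$.

Let $R:=R[w]$, $R':=R[w']$, and $\varepsilon:=\row{w-w'}$. Since $e^{\partial R}\le\Lambda^2$,
\[
R-\cT_{w'}R=\ln\sum_aw'e^{\partial R}\le\ln(1+\Lambda^2\varepsilon)\le\Lambda^2\varepsilon.
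\]
Iterating $\cT_{w'}$ gives $R-R'\le H\Lambda^2\varepsilon$, and the same holds with $R$ and $R'$ exchanged. Hence
\[
\row{we^{\partial R}-w'e^{\partial R'}}\le\Lambda^2\varepsilon+2\Lambda^2\cdot2H\Lambda^2\varepsilon\le5H\Lambda^4\varepsilon.
\]

Finally, let $\pi$ be a policy that vanishes wherever $w$ does. By \eqref{eq:identities},
\[
\bS_\pi^s\ln(\pi/w)=R[w](s)+HK_s(\pi,\pi[w]).
\]
Thus $\pi[w]$ is the only such policy minimizing the left side at every $s$. For $w=\omega_\lambda$ with $\lambda<\infty$, the left side equals $H\ln k-\Ent_\pi(s)+\lambda(V^*(s)-V_\pi(s))$. For $w=\omega_\infty$, the admissible policies are exactly the optimal ones, and the left side equals $H\ln k-\Ent_\pi(s)$.
\end{proof}

\begin{example}[$\rho_\infty\ne\barpi$]\label{ex:limit}
At state $1$ both actions pay $1$; one stays and the other moves to state $2$. At state $2$ the actions pay $1$ and $0$, and both return to state $1$. An optimal policy that leaves state $1$ with probability $p$ has $\Ent_\pi(1)=Hh(p)/(1+\gamma p)$, where $h$ is the binary entropy. The derivative at $p=1/2$ is negative, so $\rho_\infty\ne\barpi$, although $\barpi$ is irreducible and aperiodic.
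\end{example}

\begin{example}[A linear mean next state is not enough]\label{ex:mean}
Take states $(1,\xi)/\sqrt2$, with inner values $\xi=\pm\gamma/3$ and outer values $\xi=\pm1$. Action $a\in\{\pm1\}$ pays $(1+a\xi)/2$. From an inner state, action $\sgn\xi$ leads to a uniform inner state, and the other action leads to a uniform outer state. From an outer state, the next state is uniform on all four. The reward and the mean next state are linear in the features of \citet{hjt}.

At an outer state the only optimal action is $\sgn\xi$. Compared with staying among the inner states, leaving once loses $\gamma/3$ and gains at least $\gamma(1-\gamma/3)/2>\gamma/3$. By symmetry, the only optimal action at an inner state is therefore $-\sgn\xi$. The optimal policy is irreducible, and its actions alternate as $\xi$ increases. Linear softmax probabilities are monotone in $\xi$, so these policies are bounded away from optimal.
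\end{example}

\section{Actor proofs}

\begin{proof}[Proof of Lemma~\ref{lem:actor}]
In this proof, $O(\cdot)$ hides constants depending only on $(k,\gamma,M)$, and $C_1$ is chosen last. We may assume $\theta(H+M)\le1$ and $T\alpha\le1/4$. Define
\[
e_l:=\hQ_l-Q_l,\qquad Z_l(s):=\sum_a\pi_l(s,a)e^{\theta(\hQ_l(s,a)-V_l(s))},\qquad D_j:=\sum_{l<j}\ln Z_l.
\]
Then $\pi_{l+1}=\pi_l\exp(\theta(Q_l-V_l)+\theta e_l)/Z_l$, and \eqref{eq:rep} follows from \eqref{eq:identities}.

We show by induction on $j\le i$ that
\begin{equation}\label{eq:ih}
\|R_j\|_\infty\le\ln\Lambda\qquad\text{and}\qquad\|D_j\|_\infty\le\ln2.
\end{equation}
Since $R_j\ge0$, these bounds give $|\partial R_j|\le\ln\Lambda$, and so
\begin{equation}\label{eq:ratio}
\frac1{2\Lambda}\le\frac{\pi_j}{w_j}\le2\Lambda.
\end{equation}
For $j=0$ we have $R_0=D_0=0$ and $w_0=\omega_0$. Now assume \eqref{eq:ih} at all indices below $j$.

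\paragraph{The weights.}
For $l<j$, write $e_l=e_l'+e_l''$, where $e_l'$ is $e_l$ clipped to $[-\alpha,\alpha]$. Then $|e_l''|\le\min\{M,\beta/\pi_l\}$, and
\[
w_{l+1}=e^{\theta(e_l'-\Delta)}(w_l+b_l),\qquad b_l:=w_l(e^{\theta e_l''}-1).
\]
We have $|e^y-1|\le2|y|$ for $|y|\le1$, so \eqref{eq:ratio} gives $|b_l|\le4\Lambda\theta\beta$. Any product of consecutive factors $e^{\theta e_l'}$ is within $2T\alpha\le1/2$ of $1$. Unrolling the recursion gives, at every pair,
\begin{equation}\label{eq:w}
|w_j-\omega_{j\theta}|
\le2T\alpha\,\omega_{j\theta}+8\Lambda\beta\,\theta\sum_{l=1}^je^{-l\theta\Delta}
\le2T\alpha\,\omega_{j\theta}+8\Lambda\beta\min\{T,1/\Delta\}.
\end{equation}

\paragraph{The normalizers.}
Fix $l<j$ and a state, and let $\E$ average over actions drawn from $\pi_l$. By \eqref{eq:good}, $\E|e_l|\le\varepsilon:=\alpha+k\beta$. Since $\E(Q_l-V_l)=0$ and $Q_l\le V^*$, we also have $\E|Q_l-V_l|\le2(V^*-V_l)$. Put $y:=\theta(\hQ_l-V_l)$, so that $|y|\le\theta(H+M)\le1$. Jensen's inequality and $e^y\le1+y+y^2$ give
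\[
-\theta\varepsilon\le\ln Z_l\le\E y+\theta(H+M)\E|y|\le2\theta\varepsilon+2\theta^2(H+M)(V^*-V_l).
\]
Sum over $l<j$, and use $\|R_j\|_\infty\le\|R_{j-1}\|_\infty+\theta H\le\ln\Lambda+1$. This yields
\begin{equation}\label{eq:D}
\|D_j\|_\infty\le2T\varepsilon+2\theta(H+M)(\ln\Lambda+1)=O(\sigma).
\end{equation}

\paragraph{Closing the induction.}
Let $\tilde w_j:=w_je^{-D_j}$. By \eqref{eq:w} and \eqref{eq:D}, $\row{\tilde w_j-\omega_{j\theta}}=O(\sigma)$. For large $C_1$, it follows that $\tilde w_j$ is balanced and $\|D_j\|_\infty\le\ln2$. Now $\tilde w_je^{\partial R_j}=\pi_j$ is a policy, so uniqueness in Lemma~\ref{lem:weights} gives $R_j=R[\tilde w_j]$ and $\pi_j=\pi[\tilde w_j]$. In particular $\|R_j\|_\infty\le\ln\Lambda$, which proves \eqref{eq:ih}.

\paragraph{The four conclusions.}
Part (a) is the Lipschitz bound of Lemma~\ref{lem:weights}, applied to $\tilde w_i$ and $\omega_{i\theta}$. For (b), combine \eqref{eq:identities}, \eqref{eq:ratio}, and \eqref{eq:w}:
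\[
\|V^*-V_i\|_\infty\le H\max_s\sum_a\pi_i(s,a)\Delta(s,a)
\le2H\Lambda\Bigl(2\max_z\Delta(z)e^{-i\theta\Delta(z)}+8k\Lambda\beta\Bigr).
\]
For (c), \eqref{eq:ratio} and \eqref{eq:w} give $\pi_i\ge w_i/(2\Lambda)\ge e^{-T\Delta}/(4k\Lambda)-4T\beta$. For (d), note that $kw_i=1+O(\sigma)$ on pairs of gap zero. Hence $\ln(\pi_i/\pi_0)=\partial R_i+O(\sigma)$ on the support of $\barpi$. Applying $(1-\gamma)\bS^s_{\barpi}$ gives
\[
K_s(\barpi,\pi_0)-K_s(\barpi,\pi_i)=(1-\gamma)R_i(s)+O(\sigma).\qedhere
\]
\end{proof}

\section{Sampling proofs}

\subsection{Hitting times}

\begin{proof}[Proof of Lemma~\ref{lem:hit}]
Fix a target $s'$. From any other state, take a route to $s'$ of least total gap and erase its cycles. It has fewer than $|\cS|$ steps and total gap at most $\Gamma$, so each of its pairs has gap at most $\Gamma$. The chain follows it with probability at least $p:=(cp_{\min})^{|\cS|}e^{-\Gamma T}$. Applying this to successive blocks of $|\cS|$ steps bounds the expected hitting time by $|\cS|/p$.
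\end{proof}

For the rest of this appendix, fix $\pi$ and $\tau$ as in Lemma~\ref{lem:td}. The chain $P_\pi$ is irreducible. Let $\mu$ be its stationary distribution, and define
\[
\nu(s,a):=\mu(s)\pi(s,a),\qquad J(z,(s',a')):=P(s'|z)\pi(s',a').
\]
Write $\nu(f)$ for the mean of $f$ under $\nu$, and $\none{f}$, $\ntwo{f}$ for its $L^1(\nu)$ and $L^2(\nu)$ norms. The mean return time to $s$ is $1/\mu(s)$, so $\mu(s)\ge1/\tau$. Thus $J$ and its adjoint $J^*(z,z')=\nu(z')J(z',z)/\nu(z)$ satisfy
\begin{equation}\label{eq:density}
J(z,z')\le\tau\nu(z'),\qquad J^*(z,z')\le\tau\nu(z').
\end{equation}
Both are Markov kernels preserving $\nu$, and hence contractions of $L^2(\nu)$.

\begin{lemma}\label{lem:poisson}
There is a linear map $\Psi$ on functions of pairs such that $(I-J)\Psi h=Jh-\nu(h)$ and $\|\Psi h\|_\infty\le\tau\none{h}$.
\end{lemma}

\begin{proof}
Put $\bar h(s):=\sum_a\pi(s,a)h(s,a)$ and $\psi(s):=-\sum_{s'}\hit_\pi(s,s')\mu(s')\bar h(s')$. Then $\|\psi\|_\infty\le\tau\none{h}$. Conditioning on the first step shows that $(I-P_\pi)\hit_\pi(\cdot,s')=1-\mathbf 1_{\{s'\}}/\mu(s')$. Therefore $(I-P_\pi)\psi=\bar h-\nu(h)$. Set $\Psi h:=P\psi$, and use $JP\psi=PP_\pi\psi$ and $Jh=P\bar h$.
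\end{proof}

\subsection{Mean TD dynamics}

Define
\[
\Sigma:=X^\top\operatorname{diag}(\nu)X,\qquad A:=X^\top\operatorname{diag}(\nu)(I-\gamma J)X,\qquad F:=I-\eta A.
\]
The next lemma is a form of the Dikin--Stewart--Todd bound. We include a proof.

\begin{lemma}\label{lem:chi}
There is $\chi<\infty$, depending only on $X$, such that $\none{Xv}\le\chi\|\Sigma v\|$ for all $v$.
\end{lemma}

\begin{proof}
The vectors $Xv$ have finitely many sign patterns, with entries in $\{-1,0,1\}$. For each pattern that occurs, fix a vector $v'$ such that $Xv'$ has that pattern and its nonzero entries have absolute value at least $1$. Let $\chi$ be the largest norm of these vectors. If $Xv$ and $Xv'$ have the same pattern, then
\[
\none{Xv}\le\sum_z\nu(z)(x_z^\top v')(x_z^\top v)=(v')^\top\Sigma v\le\chi\|\Sigma v\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\eta\le1/(4H)$ and $\kappa:=\chi H\tau$. The following hold for all $v$, and also with $(A^\top,F^\top)$ in place of $(A,F)$.
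\begin{enumerate}
\item[(a)] $\ntwo{Xv}^2\le Hv^\top Av$. In particular, $A$ is invertible.
\item[(b)] $\|F\|\le1$ and $\sum_{l\ge0}\ntwo{XF^lv}^2\le H\|v\|^2/\eta$.
\item[(c)] $\|AF^l\|\le2H/(\eta(l+1))$ for all $l\ge0$.
\item[(d)] $\none{Xv}\le\kappa\|Av\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Transposing $A$ replaces $J$ by $J^*$, so each argument covers both cases. We have $w^\top Av=\langle Xw,(I-\gamma J)Xv\rangle_\nu$. This gives (a), and also
\begin{equation}\label{eq:sector}
|w^\top Av|\le2\ntwo{Xw}\ntwo{Xv}.
\end{equation}
Since $\ntwo{Xw}\le\|w\|$, it follows that $\|Av\|\le2\ntwo{Xv}$. Therefore
\[
\|Fv\|^2\le\|v\|^2-\Bigl(\frac{2\eta}H-4\eta^2\Bigr)\ntwo{Xv}^2\le\|v\|^2-\frac\eta H\ntwo{Xv}^2,
\]
and telescoping gives (b).

For (c), take unit vectors $v$ and $w$. The matrices $A$ and $F$ commute, so \eqref{eq:sector}, Cauchy--Schwarz, and (b) give
\[
(l+1)|w^\top AF^lv|=\Bigl|\sum_{j=0}^lw^\top F^jAF^{l-j}v\Bigr|
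\le2\sum_{j=0}^l\ntwo{X(F^\top)^jw}\ntwo{XF^{l-j}v}\le\frac{2H}\eta.
\]

For (d), let $\Pi:=X\Sigma^{-1}X^\top\operatorname{diag}(\nu)$, an orthogonal projection in $L^2(\nu)$. Put
\[
f:=X\Sigma^{-1}Av=Xv-\gamma\Pi JXv.
\]
Lemma~\ref{lem:chi} gives $\none{f}\le\chi\|Av\|$. Moreover, $Xv-f=\gamma\Pi J(Xv-f)+\gamma\Pi Jf$. By \eqref{eq:density},
\[
\ntwo{Xv-f}\le\gamma H\|Jf\|_\infty\le\gamma H\tau\none{f}.
\]
Hence $\none{Xv}\le(1+\gamma H\tau)\none{f}\le H\tau\chi\|Av\|$.
\end{proof}

\subsection{TD guarantees}

For the analysis, let $(u_j)$ be the TD iterates with a projection, after each step, onto the ball of radius $2B$ about $u_\pi$. They start at $0$ and use the same trajectory as the algorithm. We will show that, with high probability, the projection never acts. In this subsection $O(\cdot)$ hides constants depending only on $X$ and $\gamma$.

Let $\cF_j$ be generated by $z_0,r_0,\dots,r_{j-1},z_j$, so that $u_j$ is $\cF_j$-measurable. Define
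\begin{align*}
y_j&:=u_j-u_\pi, & d_j&:=r_j+\gamma x_{z_{j+1}}^\top u_j-x_{z_j}^\top u_j,\\
b_j&:=-(I-\gamma J)Xy_j, & \xi_j&:=d_jx_{z_j}+Ay_j.
\end{align*}
Before projection, the next error is $Fy_j+\eta\xi_j$. The Bellman equation $r=(I-\gamma J)Xu_\pi$ gives $\E[d_j\mid\cF_j]=b_j(z_j)$. Since $\|y_j\|\le2B$ and projection is nonexpansive,
\begin{equation}\label{eq:bounded}
|d_j|\le7B,\qquad\|b_j\|_\infty\le4B,\qquad\|b_{j+1}-b_j\|_\infty\le14B\eta.
\end{equation}

We use two standard bounds on a sum of martingale differences, each failing with probability at most $2e^{-\ell}$. If the differences are bounded by $b$ and their conditional variances sum to at most $v$, then the sum has absolute value at most $\sqrt{2v\ell}+2b\ell/3$ \citep{freedman}. If the $j$th difference is bounded by a constant $c_j$, then the sum has absolute value at most $(2\ell\sum_jc_j^2)^{1/2}$ (Azuma--Hoeffding).

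\begin{lemma}\label{lem:noise}
Let $1\le q\le N$ and $\ell\ge1$. Let $v_0,\dots,v_{q-1}$ be deterministic vectors, and put $f_j:=Xv_j$. With probability at least $1-6e^{-\ell}$, the quantity $|\sum_{j<q}v_j^\top\xi_j|$ is at most
\[
O\Bigl(\ell\max_j\|f_j\|_\infty+\tau\Bigl(\ell\sum_j\ntwo{f_j}^2\Bigr)^{1/2}+\tau\eta\sum_j\none{f_j}+\tau\sum_{j<q-1}\none{f_{j+1}-f_j}\Bigr).
\]
\end{lemma}

\begin{proof}
With $Y_j:=f_j(z_j)d_j$, we have $v_j^\top\xi_j=Y_j-\nu(f_jb_j)$. The term $j=0$ is $O(\|f_0\|_\infty)$, so consider $j\ge1$.

The variable $Y_j$ is $\cF_{j+1}$-measurable. The variables $Y_j-\E[Y_j\mid\cF_{j-1}]$ are therefore martingale differences along the even indices, and also along the odd indices. They are bounded by $14B\|f_j\|_\infty$. By \eqref{eq:density}, their conditional variances are at most $49B^2\tau\ntwo{f_j}^2$. Two applications of Freedman's inequality bound their sum by the first two terms of the claim.

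It remains to sum $\E[Y_j\mid\cF_{j-1}]-\nu(f_jb_j)$. The functions $h_j:=f_jb_{j-1}$ and $\varphi_j:=\Psi h_j$ are $\cF_{j-1}$-measurable. We have $\E[Y_j\mid\cF_{j-1}]=\E[f_j(z_j)b_j(z_j)\mid\cF_{j-1}]$. Replacing $b_j$ by $b_{j-1}$, and using \eqref{eq:density} and \eqref{eq:bounded}, gives
\[
\E[Y_j\mid\cF_{j-1}]-\nu(f_jb_j)=(Jh_j)(z_{j-1})-\nu(h_j)+O(\tau\eta\none{f_j}).
\]
The error contributes the third term of the claim. By Lemma~\ref{lem:poisson},
\[
(Jh_j)(z_{j-1})-\nu(h_j)=\bigl[\varphi_j(z_j)-(J\varphi_j)(z_{j-1})\bigr]+\bigl[\varphi_j(z_{j-1})-\varphi_j(z_j)\bigr].
\]
The first bracket is a martingale difference bounded by $2\|\varphi_j\|_\infty\le8B\tau\ntwo{f_j}$. The Azuma--Hoeffding inequality bounds its sum by the second term of the claim. Summing by parts, the second brackets contribute at most
\[
2\max_j\|\varphi_j\|_\infty+\sum_{j=1}^{q-2}\|\varphi_{j+1}-\varphi_j\|_\infty.
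\]
The maximum is covered by the second term of the claim. The sum is covered by the last two terms, because
\[
\|\varphi_{j+1}-\varphi_j\|_\infty\le\tau\none{h_{j+1}-h_j}\le4B\tau\none{f_{j+1}-f_j}+14B\tau\eta\none{f_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:td}]
Take $C_2\ge4H$, so that Lemma~\ref{lem:mean} applies, and note that $L\ge1+\ln N$. We apply Lemma~\ref{lem:noise} to $mN+k|\cS|$ deterministic sequences, with $\ell:=L+\ln(6(m+k|\cS|))=O(L)$. The total failure probability is at most $Ne^{-L}\le\delta'$. Work on the event that all these bounds hold.

\paragraph{The projection never acts.}
For $1\le q\le N$ and a coordinate vector $e$, take $v_j:=\eta(F^\top)^{q-1-j}e$. Parts (b) and (c) of Lemma~\ref{lem:mean} give
\[
\|f_j\|_\infty\le\eta,\qquad\sum_j\ntwo{f_j}^2\le H\eta,\qquad\sum_j\|A^\top v_j\|\le\sum_{j<q}\frac{2H}{q-j}\le2HL.
\]
Part (d) then gives $\sum_j\none{f_j}\le2H\kappa L=O(\tau L)$. Since $v_{j+1}-v_j=\eta A^\top v_{j+1}$, we also have $\sum_j\none{f_{j+1}-f_j}\le2H\eta L$. Combining Lemma~\ref{lem:noise} over the $m$ coordinates,
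\[
\Bigl\|\eta\sum_{j<q}F^{q-1-j}\xi_j\Bigr\|=O\bigl(\tau\sqrt{\eta L}+\tau^2\eta L\bigr)\le B,
\]
provided $C_2$ is large. If the projection has not acted before step $q$, then the error at step $q$ before projection is $F^qy_0+\eta\sum_{j<q}F^{q-1-j}\xi_j$. Its norm is at most $2B$, so the projection does not act at step $q$ either. By induction, $(u_j)$ coincides with the algorithm's iterates. In particular, $\hat y:=\frac1N\sum_{j<N}y_j$ has norm at most $2B$, and $|\hQ(z)-Q_\pi(z)|=|x_z^\top\hat y|\le2B$.

\paragraph{The entrywise bound.}
Fix $z$, and put $v:=(A^\top)^{-1}x_z$ and $f:=Xv$. Summing $y_{j+1}=Fy_j+\eta\xi_j$ over $j<N$ gives
\begin{equation}\label{eq:avg}
x_z^\top\hat y=v^\top A\hat y=\frac{v^\top(y_0-y_N)}{N\eta}+\frac1N\sum_{j<N}v^\top\xi_j.
\end{equation}
We bound three norms of $f$. First, Lemma~\ref{lem:mean}(d) for $A^\top$ gives $\none{f}\le\kappa$. Second, the same part for $A$ gives, for every $w$,
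\[
|v^\top w|=|x_z^\top A^{-1}w|\le\frac{\none{XA^{-1}w}}{\nu(z)}\le\frac{\kappa\|w\|}{\nu(z)}.
\]
Thus $\|f\|_\infty\le\|v\|\le\kappa/\nu(z)$. Third, Lemma~\ref{lem:mean}(a) gives $\ntwo{f}^2\le Hf(z)\le H\ntwo{f}/\sqrt{\nu(z)}$, so $\ntwo{f}\le H/\sqrt{\nu(z)}$.

Apply Lemma~\ref{lem:noise} to the constant sequence $v_j=v$. With \eqref{eq:avg} and $\kappa=O(\tau)$, this yields
\[
|x_z^\top\hat y|=O\Bigl(\frac{\tau}{N\eta\nu(z)}+\frac{\tau L}{N\nu(z)}+\tau\sqrt{\frac{L}{N\nu(z)}}+\tau^2\eta\Bigr).
\]
The second term is at most the first, since $\eta L\le1$. The third is at most $\tau^2\eta L+1/(N\eta\nu(z))$. Using $\nu(z)\ge\pi(z)/\tau$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_1$ from Lemma~\ref{lem:actor} with $M:=2B$, and $C_2$ from Lemma~\ref{lem:td}. Set
\[
C_3:=2|\cS|\Bigl(\frac{2C_1}{p_{\min}}\Bigr)^{|\cS|},\qquad\tau:=C_3e^{\Gamma T},\qquad\alpha:=C_2\tau^2\eta L,\qquad\beta:=\frac{C_2\tau^2}{N\eta}.
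\]
Each of $\alpha$, $\sigma=\theta+T(\alpha+\beta)$, and $T\beta e^{\Gamma T}$ is at most $C_2C_3^2\zeta$. For large $C$, the hypothesis $\zeta\le1/C$ therefore gives
\[
\alpha\le1,\qquad\sigma\le\frac1{C_1},\qquad C_1T\beta\le\frac{e^{-\Gamma T}}{2C_1}.
\]

Call iteration $l$ \emph{good} if \eqref{eq:good} holds. Fix $i<t$ and condition on the trajectory up to $z_{i,0}$. This determines $\pi_i$, and whether the earlier iterations are good. If they all are, Lemma~\ref{lem:actor}(c) gives $\pi_i(z)\ge e^{-T\Delta(z)}/(2C_1)$ whenever $\Delta(z)\le\Gamma$. By Lemma~\ref{lem:hit}, $\tau(\pi_i)\le\tau$. Lemma~\ref{lem:td} with $\delta':=\delta/t$ then shows that iteration $i$ is good with conditional probability at least $1-\delta/t$.

Summing over the index of the first bad iteration, all iterations are good with probability at least $1-\delta$. On this event, Lemma~\ref{lem:actor} applies to every $i\le t$. After enlarging $C$, its parts (a), (b), and (d) give the first bound in \eqref{eq:track}, \eqref{eq:value}, and \eqref{eq:kl}. The second bound in \eqref{eq:track} follows from Lemma~\ref{lem:weights}, since $\row{\omega_\lambda-\omega_\infty}\le e^{-\lambda\dmin}$.
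\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Given $T_0>0$ and $\zeta_0\in(0,1/C]$, choose
\[
\theta:=\frac{\zeta_0}3,\qquad t:=\lceil T_0/\theta\rceil,\qquad E:=\frac{3(1+T)e^{3\Gamma T}}{\zeta_0},\qquad\eta:=\frac1{EL}.
\]
Let $N$ be the least positive integer with $N\ge EL\max\{E,\,2Ce^{2\Gamma T}/\epsilon\}$. The dependence of $L$ on $N$ affects only logarithmic factors. These choices give $T_0\le T\le T_0+1$, $\zeta\le\zeta_0$, and $Ce^{2\Gamma T}/(N\eta)\le\epsilon/2$. Put $T_1:=\ln(2CH/\epsilon)/\dmin$ and $g:=\Gamma/\dmin$.

For the first goal, take $\zeta_0:=1/C$ and $T_0:=\min\{2C/\epsilon,T_1\}$. Since $\Delta e^{-T\Delta}\le\min\{1/T,He^{-T\dmin}\}$, the bound \eqref{eq:value} at $i=t$ is at most $\epsilon$. If $\Gamma=0$, then $t$ and $E$ are $O(1+T_0)$, so $tN=\tO((1+T_0)^2/\epsilon)$. In general, $e^{\Gamma T}=O(\epsilon^{-g})$, so $t=\tO(1)$, $E=\tO(\epsilon^{-3g})$, and $N=\tO(\epsilon^{-1-6g})$.

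For the second goal, take $\zeta_0:=\epsilon/(2C)$ and $T_0:=T_1$. The second bound in \eqref{eq:track} at $i=t$ is then at most $\epsilon$. Here $t=O((1+T_1)/\epsilon)$ and $N=\tO(E^2)$, so $tN=\tO((1+T_1)^3e^{6\Gamma T}\epsilon^{-3})$. This gives both remaining entries.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Both constructions have states $s_1,s_2$ and actions $a,b$. The pair $(s_1,a)$ pays $1$, and all other pairs pay $0$. At $s_2$, action $a$ stays and action $b$ moves to $s_1$. Thus $V^*(s_2)=\gamma V^*(s_1)\ge\gamma$, and $\Delta(s_2,a)\ge\gamma(1-\gamma)$. By \eqref{eq:identities},
\begin{equation}\label{eq:lower}
V^*(s_2)-V_i(s_2)\ge\frac{\gamma(1-\gamma)}{1+e^{y_i}},\qquad\text{where }y_i:=\ln\frac{\pi_i(s_2,b)}{\pi_i(s_2,a)}.
\end{equation}
It suffices to bound $y_i$ from above. Note that $y_0=0$ and $y_{i+1}-y_i=\theta(\hQ_i(s_2,b)-\hQ_i(s_2,a))$.

Put $h:=\ln(2n)$. Within one critic phase, write
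\[
q_j(z):=x_z^\top u_j,\qquad f_j:=q_j(s_1,a),\qquad\bar f_j:=\max_{l\le j}f_l.
\]
All features below have unit norm. Step $j$ therefore replaces $q_j(z_j)$ by a convex combination of itself and the \emph{target} $r_j+\gamma q_j(z_{j+1})$.

\begin{proof}[Proof of part 1]
Let $\gamma:=1/12$, and let $s_1,s_2\in\R^2$ be unit vectors with inner product $1/2$. The four features are linearly independent, so the MDP is linear. At $s_1$, let both actions lead to a uniformly random state. Then $\Gamma=0$. The idea is that the critic overestimates $(s_2,a)$ whenever it does not sample that pair.

Write $u_j=\sum_zc_j(z)x_z$, and let $z'$ be the pair with the same action as $z$ and the other state. Then $q_j(z)=c_j(z)+c_j(z')/2$. A step at $z$ with target $Y$ changes only $c_j(z)$, which becomes
\[
(1-\eta)c_j(z)+\eta\bigl(Y-c_j(z')/2\bigr).
\]
Induction on $j$ gives the following fact.
\begin{itemize}
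\item[$(*)$] If all targets used so far for an action have absolute value at most $G$, then its two coefficients are bounded by $2G$, and its two estimates by $3G$.
\end{itemize}
By $(*)$ and another induction, $|q_j|\le4$ always holds, since the targets are then bounded by $4/3$. Hence $|y_{i+1}-y_i|\le8$, and all targets at $(s_1,a)$ lie in $[2/3,4/3]$.

Consider a phase in which $(s_2,a)$ does not occur. Then $q_j(s_2,a)=f_j/2$ and $0\le f_j\le4/3$. The sequence $\min\{f_j,2/3\}$ is nondecreasing, so $f_j\ge\min\{\bar f_j,2/3\}\ge\bar f_j/2$. We claim that $|q_j(\cdot,b)|\le\bar f_j/4$. If this holds before time $j$, then all earlier estimates are bounded by $\bar f_j$. All earlier targets for $b$ are then bounded by $\bar f_j/12$, and $(*)$ gives the claim at time $j$. It follows that
\[
q_j(s_2,b)\le\bar f_j/4\le f_j/2=q_j(s_2,a).
\]
Such a phase therefore has $y_{i+1}\le y_i$.

The algorithm draws $n$ actions after the initial pair. With probability at least $1-ne^{-h}=1/2$, no policy $\pi_i$ with $y_i\ge h$ draws $a$ at $s_2$. For $i\ge1$, all actions in phase $i$ are drawn by $\pi_{i-1}$ or $\pi_i$. On this event, $y_{i+1}\le y_i$ whenever $y_{i-1},y_i\ge h$. Hence $y_i\le h+16$ for all $i\le t$, and \eqref{eq:lower} gives the claim.
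\end{proof}

\begin{proof}[Proof of part 2]
Let $\gamma:=1/(g-1)\le1/3$, and use tabular features. At $s_1$, let $a$ stay and let $b$ move to $s_2$. The positive gaps are $\Delta(s_1,b)=1+\gamma$ and $\Delta(s_2,a)=\gamma$, so $\Gamma/\dmin=(1+\gamma)/\gamma=g$. The idea is that the algorithm stops visiting $s_2$ before it has learned much there.

All estimates lie in $[0,H]$, and the targets at $(s_1,a)$ are at least $1$. As in part 1, $f_j\ge\min\{\bar f_j,1\}\ge(1-\gamma)\bar f_j$. By induction, the other three estimates lie in $[0,\gamma\bar f_j]$. Therefore
\[
q_j(s_1,a)-q_j(s_1,b)\ge(1-2\gamma)\bar f_j,\qquad q_j(s_2,b)-q_j(s_2,a)\le\gamma\bar f_j.
\]
Let $m_i:=\ln(\pi_i(s_1,a)/\pi_i(s_1,b))$. Averaging over $j$ and summing over phases gives
\[
0\le m_{i+1}-m_i\le H\le\frac32,\qquad y_i\le\frac{\gamma}{1-2\gamma}\,m_i=\frac{m_i}{g-3}.
\]

With probability at least $1/2$, no policy $\pi_i$ with $m_i\ge h$ draws $b$ at $s_1$. Work on this event. If $m_{i-1}\ge h$, then phase $i$ does not contain $(s_1,b)$. All its visits to $s_2$ then precede its first reward, so both estimates at $s_2$ remain zero and $y_{i+1}=y_i$. If instead $i=0$ or $m_{i-1}<h$, then $m_{i+1}\le h+3$. By induction, $y_i\le(h+3)/(g-3)$ for all $i\le t$, and \eqref{eq:lower} gives the claim.
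\end{proof}

\end{document}
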